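# Convergence Rate of Restarted and Discounted Incremental Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental Newton (IN) method minimizes a sum of convex functions by visiting them cyclically and scaling each gradient by the inverse of a running sum of Hessians. For a strongly convex sum, Gürbüzbalaban, Ozdaglar and Parrilo bounded its distance to the optimum after $k$ cycles by $\mathcal O(1/k)$, the same order as for the incremental gradient method. We ask whether the Hessians can improve this order. We show that no predetermined stepsize achieves this, but that discounting the Hessian sum once per cycle does. With the discount factor $k^2/(k+1)^2$, the distance is at most $(27/2+o(1))\rho\sigma^2/(c^3k^2)$, and the objective error is $\mathcal O(1/k^4)$. Here $c$ is the strong convexity constant, $\rho$ measures the Lipschitz continuity of the Hessians, and $\sigma$ bounds the partial sums of the component gradients at the optimum. The method uses none of these constants. For a variant that restarts the Hessian sum, we prove a global, non-asymptotic $\mathcal O(1/k^2)$ bound that requires neither Lipschitz gradients nor bounded iterates. The analysis compares a cycle with a proximal point step. We also prove matching lower bounds. With unit Newton steps, no rule for modifying the Hessian sum between cycles improves the constant $27/2$. Choosing short stepsizes freely as well does not improve the exponent.

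## 1. Introduction

We study the finite-sum problem
$$
\min_{x\in\mathbb R^n}\ f(x)=\sum_{i=1}^m f_i(x),\tag{1.1}
$$
where the component functions $f_i$ are convex and $f$ is strongly convex. In regression, $f_i$ is the loss on one block of data. In a network, it is the cost known to one agent. Incremental methods move the iterate after each component is accessed.

We consider second-order incremental methods that pass only an iterate and one matrix from each component to the next. Cycle $k$ starts from a point $x_1^k$, a matrix $H_0^k=S_k\succ0$ and a scalar $R_k>0$. For $i=1,\dots,m$ it computes
$$
H_i^k=H_{i-1}^k+\nabla^2f_i(x_i^k),\qquad x_{i+1}^k=x_i^k-R_k(H_i^k)^{-1}\nabla f_i(x_i^k),\tag{1.2}
$$
and it ends by setting $x_1^{k+1}=x_{m+1}^k$. We measure the error of the *outer iterates* by $\mathrm{dist}_k=\|x_1^k-x^*\|$, where $x^*$ solves (1.1). The *incremental Newton (IN) method* with stepsize $\alpha_k$, as analyzed in [9], is the case
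$$
R_k=k\alpha_k,\qquad S_1=I_n,\qquad S_{k+1}=H_m^k.\tag{1.3}
$$

Iterations of this kind originate in the extended Kalman filter, which Davidon [6] and Bertsekas [1] studied as an optimization method; see also [2]. Gürbüzbalaban, Ozdaglar and Parrilo [8] proved linear convergence of IN under a growth condition that makes $x^*$ a minimizer of every component. They also showed that convergence can be sublinear without it.

The work closest to ours is their subsequent paper [9]. It gives $\mathrm{dist}_k=\mathcal O(1/k)$ for both IN and the incremental gradient (IG) method with stepsize $R/k$, and shows that no stepsize improves this order for IG. The advantage found for IN is that $R$ need not be adjusted to the strong convexity constant. To our knowledge, $\mathcal O(1/k)$ remains the best rate established for iterations of the form (1.2) without a growth condition.

Faster rates are known when other resources are available. Storing information about each component gives linear or superlinear convergence [11, 16, 18], as does freezing the iterate until a full gradient has been assembled. The bias of first-order methods can be reduced by combining order reversal with momentum [17], or reshuffling with extrapolation [7]. Reordering alone does not beat $1/k$ for constant-stepsize gradient steps in the worst case [4, 14]. We keep the cyclic order, the memory and the inner iteration of IN, and ask whether its curvature information can improve the *order* of convergence.

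We first show that the stepsize alone cannot do so (Theorem 3.3). For $\alpha_k=R/k$, the obstacle is that $R$ has two conflicting roles. The initial error decays faster than $1/k$ only if $R>1$, while the leading error caused by the cyclic order generally cancels only if $R=1$. We therefore fix $R_k=1$ and control the speed through $S_k$. The *restarted IN method* uses
$$
R_k=1,\qquad S_k=I_n/\alpha_k,\tag{1.4}
$$
and the *discounted IN method* with exponent $p>1$ uses
$$
R_k=1,\qquad S_1=I_n,\qquad S_{k+1}=\Big(\frac k{k+1}\Big)^pH_m^k+\frac{I_n}{\sqrt k}.\tag{1.5}
$$
The last term in (1.5) is a safeguard for components that are not strongly convex.

When the Hessians are Lipschitz, both methods attain $\mathcal O(1/k^2)$. For restarted IN, the bound is global and explicit, and contains no Lipschitz constant for the gradients (Theorem 4.2). Discounted IN attains the rate without tuning (Theorem 4.5). With $p=2$, its worst-case asymptotic constant is the smallest possible among all methods (1.2) with $R_k=1$ (Theorem 4.9). The exponent two remains optimal when $R_k$ is also free, provided the steps are short (Theorem 4.10).

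Several of our tools are established ones. Forgetting factors are classical [1, 2, 6], and weighted Hessian averages are used in stochastic Newton methods [3, 13]. The gain in order here depends on discounting only between cycles (Example 4.6). The interpretation of unit-step IN as minimizing a sum of Taylor models appears in [2, 8]. Inexact proximal steps go back to Rockafellar [15], and Monteiro and Svaiter [12] implement them by Newton steps. Mishchenko, Khaled and Richtárik [10] used partial sums of gradients at the optimum to analyze shuffled gradient methods.

**Notation.** We use $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. The relation $a_k\ge\Omega(b_k)$ means $\liminf a_k/b_k>0$. As in [9], $a_k\ge\tilde\Omega(b_k)$ means $\limsup a_k/b_k>0$. For a convex function $F$, the minimizer of $F(z)+\|z-x\|^2/(2\alpha)$ over $z$ is denoted by $\mathrm{prox}_{\alpha F}(x)$. We omit the index $k$ when discussing a single cycle.

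## 2. Preliminaries

The first assumption below holds throughout the paper. The second is used only where stated.

**Assumption 2.1.** Each $f_i$ is convex and of class $C^2$, and $\nabla^2f(x)\succeq cI_n$ for all $x$, where $c>0$.

**Assumption 2.2.** Each $\nabla^2f_i$ is Lipschitz with constant $\rho_i$. We write $\rho=\sum_i\rho_i$.

Let $P_i=\nabla^2f_i(x^*)$ and $H_*=\sum_iP_i$. Define
$$
F_j=\sum_{i\le j}f_i,\qquad s_j=\nabla F_j(x^*),\qquad \sigma=\max_{0\le j\le m}\|s_j\|,\qquad w_i=H_*^{-1}s_{i-1}.
$$
In particular, $s_0=s_m=0$. We also write $y_i^k=x_i^k-x^*$ and $y^k=y_1^k$.

We use Chung's lemma [5] in the following form; see [9, Lemma 2.1].

**Lemma 2.3.** *Suppose $u_k\ge0$ and $u_{k+1}\le(1-a/k^s)u_k+d/k^{s+t}$ for all large $k$, where $a,d,t>0$ and $0<s\le1$. Then $u_k\to0$. Moreover, $\limsup k^tu_k$ is at most $d/a$ if $s<1$, and at most $d/(a-t)$ if $s=1$ and $a>t$.*

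**Corollary 2.4.** *Let $a>t>0$, let $v_k$ be a bounded sequence of vectors, and suppose*
$$
y^{k+1}=\Big(1-\frac ak\Big)y^k+\frac{v_k}{k^{t+1}}+o\Big(\frac{\|y^k\|}k\Big).
$$
*Then $\limsup k^t\|y^k\|\le\limsup\|v_k\|/(a-t)$. If $v_k\to v$, then $k^ty^k\to v/(a-t)$.*

*Proof.* For the first claim, take norms and apply Lemma 2.3 with any $a'\in(t,a)$ and any $d>\limsup\|v_k\|$. In particular, the last term of the recursion is $o(k^{-t-1})$. If $v_k\to v$, the vectors $u^k=y^k-v/((a-t)k^t)$ therefore satisfy $u^{k+1}=(1-a/k)u^k+o(k^{-t-1})$. The first claim gives $k^tu^k\to0$. ∎

The next identity is [8, Lemma 2.1] with an arbitrary reference point. Denote the Taylor remainder of $\nabla f_i$ at the $i$th inner iterate by
$$
r_i(z)=\nabla f_i(z)-\nabla f_i(x_i)-\nabla^2f_i(x_i)(z-x_i).
$$
Under Assumption 2.2, $\|r_i(z)\|\le\frac{\rho_i}2\|z-x_i\|^2$.

**Lemma 2.5.** *For every $z\in\mathbb R^n$ and $0\le j\le m$, a cycle of (1.2) satisfies*
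$$
H_j(x_{j+1}-z)=S(x_1-z)-\sum_{i\le j}\big[R\nabla f_i(x_i)+\nabla^2f_i(x_i)(z-x_i)\big].\tag{2.1}
$$
*If $R=1$, this becomes*
$$
H_j(x_{j+1}-z)=S(x_1-z)-\nabla F_j(z)+\sum_{i\le j}r_i(z).\tag{2.2}
$$

*Proof.* By (1.2), $H_i(x_{i+1}-z)-H_{i-1}(x_i-z)=\nabla^2f_i(x_i)(x_i-z)-R\nabla f_i(x_i)$. Sum over $i\le j$. ∎

## 3. Convergence rate analysis for IN

### 3.1. Exact rate for the stepsize $R/k$

We begin by identifying the leading error of (1.3). An upper bound on its size is given in [9, Theorem 4.1].

**Proposition 3.1.** *Consider IN with $\alpha_k=R/k$ and $R>1$. If $x_i^k\to x^*$ for every $i$, then*
$$
\lim_{k\to\infty}k(x_1^k-x^*)=R\,H_*^{-1}\sum_{i=1}^mP_iw_i.
$$

*Proof.* Convergence of the iterates gives $H_i^k/k\to H_*$ and $H_m^k-S_k\to H_*$. Summing the inner steps gives $y_i^k=y^k-(R/k)(w_i+o(1))$. For $z=x^*$, the $i$th bracket in (2.1) equals $R\nabla f_i(x^*)+(R-1)P_iy_i^k+o(\|y_i^k\|)$. Hence
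$$
H_m^k(y^{k+1}-y^k)=-RH_*y^k+\frac{R(R-1)}k\sum_iP_iw_i+o\Big(\|y^k\|+\frac1k\Big).\tag{3.1}
$$
Multiply by $(H_m^k)^{-1}$ and apply Corollary 2.4 with $a=R$ and $t=1$. ∎

Equation (3.1) shows the two roles of $R$. The contraction is proportional to $R$, and the error caused by the cyclic order is proportional to $R(R-1)$.

**Remark 3.2.** Assumption 2.1 and bounded iterates do not by themselves imply convergence. Take $f_1(x)=|x-1|^3+2x/R$, $f_2(x)=|x+1|^3-2x/R$ and $x_1^1=1$. Although $f''\ge12$, every Hessian sampled by IN is zero, and the iterates alternate between $1$ and $-1$. Thus [9, Theorem 4.1] needs a further hypothesis, such as the strong convexity of each component assumed in [8]. This example motivates the safeguard in (1.5).

### 3.2. A lower bound for arbitrary stepsizes

The error term in (3.1) changes sign at $R=1$. One might hope to cancel it by alternating between $R_k<1$ and $R_k>1$. The next theorem excludes this and every other predetermined choice. It uses the pair of quadratics on which [9] proves its lower bound for IG.

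**Theorem 3.3.** *Fix any stepsize sequence $\{\alpha_k\}$ and apply IN to*
$$
f_1(x)=\frac q2(x-1)^2,\qquad f_2(x)=\frac q2(x+1)^2.
$$
*For all but countably many $q>0$, we have $\mathrm{dist}_k\ge\tilde\Omega(1/k)$ from every initial point, with at most one exception.*

*Proof.* Put $N_k=1/q+2k-2$ and $b_k=k\alpha_k-1$. Then $S_k=qN_k$, and the two inner steps give
$$
N_{k+1}x_1^{k+1}=\pi_kN_kx_1^k-\frac{b_k(b_k+1)}{N_k+1},\qquad
\pi_k=\frac{(N_k-b_k)(N_k+1-b_k)}{N_k(N_k+1)}.\tag{3.2}
$$
Exclude the countably many $q$ for which some $\pi_k$ is zero. For $u_k=\frac12+N_kx_1^k$, equation (3.2) reads
$$
u_{k+1}=\pi_ku_k+\frac{b_k-(2N_k+1)b_k^2}{2N_k(N_k+1)}\le\pi_ku_k+\frac1{16N_k^3},
$$
where the inequality follows by maximizing over $b_k$.

Suppose that $\mathrm{dist}_k=o(1/k)$ from some initial point. Since $x^*=0$, we have $u_k\to1/2$. For large $k$, it follows that
$$
\pi_k\ge\frac{u_{k+1}}{u_k}\big(1-N_k^{-3}\big).
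$$
The ratios telescope and $\sum_kN_k^{-3}<\infty$. As no factor vanishes, we obtain $\inf_k\big|\prod_{l<k}\pi_l\big|>0$.

By (3.2), the iterates $\tilde x_1^k$ from any other initial point satisfy
$$
N_k(\tilde x_1^k-x_1^k)=N_1(\tilde x_1^1-x_1^1)\prod_{l<k}\pi_l.
$$
Therefore $|\tilde x_1^k|\ge\Omega(1/k)$. ∎

The theorem also covers stepsizes tuned to known bounds $c<L$ on $f''$, because $2q$ can be chosen in $[c,L]$.

## 4. Convergence rate analysis for restarted and discounted IN

### 4.1. Rate for restarted IN

We compare the inner iterates of (1.4) with the proximal points of the partial sums $F_j$. The error in this comparison is quadratic in the distances between those points. Bounding these distances by gradient norms would introduce a Lipschitz constant for the gradients. We bound them instead by the progress of the full proximal step.

**Lemma 4.1.** *Suppose Assumption 2.2 holds. If a cycle of restarted IN satisfies*
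$$
\alpha_kc\le1,\qquad 64\,\alpha_k\rho\,\mathrm{dist}_k\le1,\qquad 64\,\alpha_k^2\rho\sigma\le1,
$$
*then*
$$
\mathrm{dist}_{k+1}\le\Big(1-\frac{c\alpha_k}4\Big)\mathrm{dist}_k+16\rho\sigma^2\alpha_k^3.\tag{4.1}
$$

*Proof.* Write $x=x_1^k$ and $\alpha=\alpha_k$. Let $z_j=\mathrm{prox}_{\alpha F_j}(x)$, so that $z_0=x$. Set
$$
\zeta=\|z_m-x^*\|,\qquad E=\mathrm{dist}_k^2-\zeta^2,\qquad d=\max_{0\le j,l\le m}\|z_j-z_l\|.
$$
Since $x-z_m=\alpha\nabla f(z_m)$, strong convexity gives $\zeta\le\mathrm{dist}_k/(1+\alpha c)$.

*Step 1 (bounding $d$).* Let $B_j(z)=F_j(z)-F_j(x^*)-s_j^T(z-x^*)$. Convexity of the components gives $0\le B_j\le B_m=f-f(x^*)$. Put $\hat z_j=\mathrm{prox}_{\alpha B_j}(x)$. Comparing the proximal objective at $\hat z_j$ and at $z_m$, we get
$$
\begin{aligned}
\|\hat z_j-x\|^2&\le\|z_m-x\|^2+2\alpha B_j(z_m)\\
&\le\|z_m-x\|^2+2\alpha\big(f(z_m)-f(x^*)\big)\\
&\le\|z_m-x\|^2+2(x-z_m)^T(z_m-x^*)=E.
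\end{aligned}
$$
Moreover, $z_j=\mathrm{prox}_{\alpha B_j}(x-\alpha s_j)$. Proximal maps are nonexpansive, so $\|z_j-\hat z_j\|\le\alpha\sigma$. Consequently,
$$
d\le2(\alpha\sigma+\sqrt E).\tag{4.2}
$$
As $\sqrt E\le\mathrm{dist}_k$, the hypotheses imply $2\alpha\rho d\le1$.

*Step 2 (bounding the inner errors).* We claim that, for $0\le j\le m$,
$$
\|x_{j+1}-z_j\|\le2\alpha\rho d^2\le d.\tag{4.3}
$$
This is clear for $j=0$. If it holds for all indices below $j$, then $\|z_j-x_i\|\le2d$ for $i\le j$. For $z=z_j$, the first two terms on the right of (2.2) cancel. Since $H_j\succeq I_n/\alpha$,
$$
\|x_{j+1}-z_j\|\le\alpha\sum_{i\le j}\|r_i(z_j)\|\le\frac{\alpha\rho}2(2d)^2.
$$
This proves the claim.

*Step 3 (deriving the recursion).* By (4.2) and (4.3),
$$
\mathrm{dist}_{k+1}\le\zeta+16\alpha\rho E+16\rho\sigma^2\alpha^3.
$$
The middle term is at most $32\alpha\rho\,\mathrm{dist}_k(\mathrm{dist}_k-\zeta)\le(\mathrm{dist}_k-\zeta)/2$. The first two terms therefore add up to at most
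$$
\frac{\mathrm{dist}_k+\zeta}2\le\Big(1-\frac{\alpha c}{2(1+\alpha c)}\Big)\mathrm{dist}_k\le\Big(1-\frac{\alpha c}4\Big)\mathrm{dist}_k.\qquad∎
$$

The corresponding recursion for IG in [9] has an error of order $L\alpha_k^2$ and requires $\alpha_kL\le1$, where $L$ is a Lipschitz constant for the gradients. In (4.1) the error is cubic in the stepsize, and $L$ does not appear.

**Theorem 4.2.** *Suppose Assumption 2.2 holds. Let $D\ge\mathrm{dist}_1$ and define*
$$
\bar\alpha=\min\Big\{\frac1c,\ \frac1{64\rho D},\ \frac1{16}\Big(\frac c{\rho^2\sigma^2}\Big)^{1/3}\Big\},
$$
*where a term with zero denominator is omitted. Restarted IN with any stepsizes $\alpha_k\in(0,\bar\alpha]$ satisfies (4.1) for every $k\ge1$. In particular:*

(i) *If $\alpha_k=\dfrac{12}{c(k-1+k_0)}$ with $k_0=\dfrac{12}{c\bar\alpha}$, then for all $k\ge0$,*
$$
\mathrm{dist}_{k+1}\le D\Big(\frac{k_0}{k+k_0}\Big)^3+\frac{16\cdot12^3\,\rho\sigma^2}{c^3(k+k_0)^2}.
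$$

(ii) *If $\alpha_k=\alpha/k^s$ with $\alpha\le\bar\alpha$ and $0<s<1$, then $\limsup k^{2s}\,\mathrm{dist}_k\le64\rho\sigma^2\alpha^2/c$.*

(iii) *If $\alpha_k=\alpha\le\bar\alpha$, then $\mathrm{dist}_{k+1}\le(1-c\alpha/4)^kD+64\rho\sigma^2\alpha^2/c$ for all $k\ge0$.*

*Proof.* We have $\bar\alpha c\le1$ and $4096\,\bar\alpha^3\rho^2\sigma^2\le c$. Multiplying these inequalities gives $64\bar\alpha^2\rho\sigma\le1$. To apply Lemma 4.1, it remains to show that $64\bar\alpha\rho\,\mathrm{dist}_k\le1$ for all $k$.

This holds for $k=1$. If it holds for $k$, then (4.1) bounds $\mathrm{dist}_{k+1}$ by a convex combination of $\mathrm{dist}_k$ and $64\rho\sigma^2\alpha_k^2/c$. Each of these numbers, multiplied by $64\bar\alpha\rho$, is at most one. Thus (4.1) holds for all $k$.

For (i), put $t=k-1+k_0\ge12$ and $A=16\cdot12^3\rho\sigma^2/c^3$. The recursion becomes $\mathrm{dist}_{k+1}\le(1-3/t)\mathrm{dist}_k+A/t^3$. The bound follows by induction from
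$$
1-\frac3t\le\Big(\frac t{t+1}\Big)^3,\qquad\frac{t-2}{t^3}\le\frac1{(t+1)^2}.
$$
Part (ii) follows from Lemma 2.3 with $t=2s$. Part (iii) follows by summing a geometric series. ∎

With a constant stepsize, the complexity of reaching distance $\varepsilon$ by IG is $\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))$ cycles [9]. Restarted IN halves the exponent of $1/\varepsilon$.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $0<\varepsilon\le D/2$. With a suitable constant stepsize, restarted IN reaches $\mathrm{dist}_k\le\varepsilon$ within*
$$
\mathcal O\Bigg(\bigg[1+\frac{\rho D}c+\Big(\frac{\rho\sigma}{c^2}\Big)^{2/3}+\sqrt{\frac{\rho\sigma^2}{c^3\varepsilon}}\,\bigg]\log\frac D\varepsilon\Bigg)
$$
*cycles. The implied constant is absolute.*

*Proof.* Take $\alpha=\min\{\bar\alpha,\sqrt{c\varepsilon/(128\rho\sigma^2)}\}$. Both terms in part (iii) are at most $\varepsilon/2$ once $k\ge\frac4{c\alpha}\log(2D/\varepsilon)$. ∎

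### 4.2. Rate for discounted IN

The stepsize in Theorem 4.2(i) depends on the problem constants. Discounted IN avoids this dependence by taking its scale from the Hessians it has sampled. Its early steps may be long, so we need one of two standard hypotheses.

**Assumption 4.4.** Either every $\nabla f_i$ is Lipschitz on $\mathbb R^n$, or the iterates $x_i^k$ are bounded.

**Theorem 4.5.** *Consider discounted IN with $p>1$ under Assumption 4.4, and let*
$$
C_p=\frac{(p+1)^3}{2(p-1)}.
$$
*The following statements hold for every initial point.*

(i) *All inner iterates converge to $x^*$, and $\mathrm{dist}_k=o(1/k)$.*

(ii) *If Assumption 2.2 holds, then*
$$
\limsup_{k\to\infty}k^2\,\mathrm{dist}_k\le\frac{C_p}c\sum_{i=1}^m\rho_i\|w_i\|^2\le C_p\frac{\rho\sigma^2}{c^3}.
$$
*Consequently, $f(x_1^k)-f(x^*)=\mathcal O(1/k^4)$.*

(iii) *If, in addition, every $f_i$ is of class $C^3$ near $x^*$, then*
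$$
\lim_{k\to\infty}k^2(x_1^k-x^*)=C_p\,H_*^{-1}\sum_{i=1}^m\nabla^3f_i(x^*)[w_i,w_i].
$$

The constant $C_p$ is minimized at $p=2$, where it equals $27/2$. Appendix A contains the proof. It applies (2.2) twice: with $z=x_1^{k+1}$ to obtain a descent inequality, and with $z=x^*$ to obtain the rate.

The discount must be applied between cycles, so that all components of a cycle receive the same weight. The customary forgetting at every inner step does not give the faster rate.

**Example 4.6.** Take the quadratics of Theorem 3.3 with $q=1$. Number the inner steps by $t=1,2,\dots$, and use unit Newton steps with $H_t=((t-1)/t)^2H_{t-1}+1$. The iterate is then a weighted mean of the component minimizers:
$$
x_1^{k+1}=\frac{\sum_{t=1}^{2k}(-1)^{t+1}t^2}{\sum_{t=1}^{2k}t^2}=-\frac3{4k+1}.
$$

**Remark 4.7.** One initial shuffle also gives a gain in $m$. Suppose $m\ge2$, $c=m\bar c$, $\rho_i\le\bar\rho$ and $\|\nabla f_i(x^*)\|\le\bar g$. For a uniformly random fixed order,
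$$
\mathbb E\|s_j\|^2=\frac{j(m-j)}{m(m-1)}\sum_i\|\nabla f_i(x^*)\|^2,
$$
so $\sum_j\mathbb E\|s_j\|^2\le m(m+1)\bar g^2/6$. With $p=2$, part (ii) gives
$$
\mathbb E\Big[\limsup_{k\to\infty}k^2\,\mathrm{dist}_k\Big]\le\frac{9\bar\rho\bar g^2}{2\bar c^3m}.
$$

### 4.3. Lower bounds

We now ask whether other choices of $S_k$ and $R_k$ can do better. In both results below, these parameters may depend on the past iterates and on the component functions themselves. We use the following elementary lemma.

**Lemma 4.8.** *Let $y_k>0$ and $A>0$. Suppose that:*

(a) *$y_{k+1}\ge y_k-Ay_k^{3/2}$ whenever $y_k$ is below a fixed positive threshold;*

(b) *for every $\eta>0$ there is $\eta'>0$ such that $y_k\ge\eta$ implies $y_{k+1}\ge\eta'$.*

*Then $\liminf k^2y_k\ge4/A^2$.*

*Proof.* Choose $\eta$ below the threshold with $A\sqrt\eta<1$, and put $v_k=y_k^{-1/2}$. If $y_k<\eta$, the mean value theorem gives
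$$
v_{k+1}\le v_k(1-A/v_k)^{-1/2}\le v_k+\tfrac A2(1-A\sqrt\eta)^{-3/2}.
$$
Otherwise $v_{k+1}\le(\eta')^{-1/2}$. Hence $\limsup v_k/k\le\frac A2(1-A\sqrt\eta)^{-3/2}$. Let $\eta\to0$. ∎

**Theorem 4.9.** *Given $c,\rho,\sigma>0$, let*
$$
f_1(x)=\frac c4x^2-\sigma x,\qquad f_2(x)=\frac c4x^2+\sigma x+\frac\rho6|x|^3.
$$
*This instance has the constants $c,\rho,\sigma$ of Section 2. For every $x_1^1>0$ and every sequence $S_k>0$, iteration (1.2) with $R_k=1$ satisfies*
$$
\liminf_{k\to\infty}k^2\,\mathrm{dist}_k\ge\frac{27}2\,\frac{\rho\sigma^2}{c^3}.
$$

*Proof.* Here $x^*=0$. Consider a cycle starting from $y>0$, with middle iterate $u$ and final iterate $y_+$. Identity (2.2) with $z=0$ gives
$$
u=\frac{Sy+\sigma}{S+c/2},\qquad y_+=\frac{Sy+\rho u^2/2}{S+c+\rho u}.\tag{4.4}
$$
Thus all iterates are positive. Moreover,
$$
u\ge\min\Big\{y,\frac{2\sigma}c\Big\},\qquad y_+\ge\min\Big\{y,\frac{\rho u^2}{2(c+\rho u)}\Big\},
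$$
which verifies condition (b) of Lemma 4.8.

By (4.4), $1/(S+c+\rho u)\le u/\sigma$. Therefore
$$
y-y_+=\frac{cy+\rho uy-\rho u^2/2}{S+c+\rho u}
\le\frac{y^{3/2}}\sigma\max_{\xi\ge0}\ \xi\Big(c+\rho\xi\sqrt y-\frac{\rho\xi^2}2\Big).
$$
If the numerator is positive, this follows by taking $\xi=u/\sqrt y$. Otherwise it follows by taking $\xi=0$.

As $y\to0$, the maximum tends to $(2c/3)^{3/2}/\sqrt\rho$. Condition (a) thus holds for every $A>(2c/3)^{3/2}/(\sigma\sqrt\rho)$, and Lemma 4.8 gives the result. ∎

Equation (4.4) also shows that the iterates never exceed $\max\{x_1^1,2\sigma/c\}$, so Assumption 4.4 holds. By Theorem 4.5, discounted IN with $p=2$ attains the lower bound with equality.

It remains to consider $R_k\ne1$. Both the first-order and the second-order error of a cycle can change sign as $R_k$ varies, so different cycles might compensate for one another. The next theorem gives an instance on which this is impossible for short steps.

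**Theorem 4.10.** *There are three functions on $\mathbb R$ satisfying Assumptions 2.1 and 2.2, and a constant $\delta>0$, with the following property. If $x_1^1\in(0,1]$ and the parameters $R_k,S_k>0$ satisfy $R_k/H_1^k\le\delta$ for all $k$, then iteration (1.2) satisfies $\mathrm{dist}_k\ge\Omega(1/k^2)$.*

The ratio $R_k/H_1^k$ is the largest factor multiplying a gradient during cycle $k$. Appendix B gives the construction.

## 5. Conclusion

The curvature information collected by IN is enough to double the exponent of its convergence rate. No predetermined stepsize realizes this gain with the undiscounted Hessian sum. It is realized by taking unit Newton steps and modifying the matrix between cycles. Restarting gives a global $\mathcal O(1/k^2)$ bound with no dependence on a Lipschitz constant for the gradients. Discounting by $k^2/(k+1)^2$ gives the same rate without tuning, with the best possible asymptotic constant among unit-step methods. Both results apply, for example, to $\ell_2$-regularized logistic regression.

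Our rates concern the outer iterates, and our lower bounds concern parameters chosen once per cycle, as in [9]. We have not studied stepsizes that vary within a cycle.

## Appendix A. Proof of Theorem 4.5

By Assumption 4.4, there is a convex set containing $x^*$ and all iterates on which $0\preceq\nabla^2f_i\preceq L_iI_n$ for some constants $L_i$. On this set, $\|r_i(z)\|\le L_i\|z-x_i\|$. Put
$$
L=\sum_iL_i,\qquad G=\sum_i\|\nabla f_i(x^*)\|,\qquad A_k=\sum_i\nabla^2f_i(x_i^k).
$$

**Step 1 (bounding the matrices).** Unrolling (1.5) gives
$$
k^pS_k=I_n+\sum_{l<k}\Big(l^pA_l+\frac{(l+1)^p}{\sqrt l}I_n\Big).\tag{A.1}
$$
Since $0\preceq A_l\preceq LI_n$, we have $\|S_k\|=\mathcal O(k)$ and $\beta_k:=\|S_k^{-1}\|=\mathcal O(k^{-1/2})$.

**Step 2 (global convergence).** Let $\ell_k=\sum_i\|x_{i+1}^k-x_i^k\|$. As $H_i^k\succeq S_k$,
$$
\ell_k\le\beta_k\big(G+L\,\mathrm{dist}_k+L\ell_k\big).
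$$
Thus $\ell_k\le2\beta_k(G+L\,\mathrm{dist}_k)$ for large $k$.

Apply (2.2) with $j=m$ and $z=x_1^{k+1}$. Writing $g=\nabla f(x_1^{k+1})$, we obtain
$$
x_1^k-x_1^{k+1}=S_k^{-1}(g-e),\qquad\|e\|\le L\ell_k.
$$
Let $\Delta_k=f(x_1^k)-f(x^*)$. Convexity and the inequality $\|g\|^2\ge2c\Delta_{k+1}$ give
$$
\begin{aligned}
\Delta_k-\Delta_{k+1}&\ge g^TS_k^{-1}(g-e)\ge\tfrac12g^TS_k^{-1}g-\tfrac12e^TS_k^{-1}e\\
&\ge\frac c{\|S_k\|}\Delta_{k+1}-\tfrac12\beta_kL^2\ell_k^2.
\end{aligned}
$$
Since $\mathrm{dist}_k^2\le2\Delta_k/c$, the last term is $\mathcal O(k^{-3/2})(1+\Delta_k)$. Hence there are $a,d>0$ such that
$$
\Delta_{k+1}\le(1-a/k)\Delta_k+dk^{-3/2}
$$
for large $k$. Lemma 2.3 gives $\Delta_k\to0$. It follows that $\ell_k\to0$, and so $x_i^k\to x^*$ for every $i$.

**Step 3 (the local recursion).** We now have $A_k\to H_*$. By (A.1), $H_i^k/k\to H_*/(p+1)$ for every $i$. Summing the inner steps gives
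$$
y_i^k=y^k-\frac{p+1}k\big(w_i+o(1)\big).\tag{A.2}
$$
Apply (2.2) with $j=m$ and $z=x^*$. This yields $H_m^ky^{k+1}=S_ky^k+e^k$, where $e^k=\sum_ir_i(x^*)$ is the sum of the remainders in cycle $k$. Since $S_k=H_m^k-A_k$,
$$
y^{k+1}=\Big(1-\frac{p+1}k\Big)y^k+\frac{p+1}k\big(H_*^{-1}+o(1)\big)e^k+o\Big(\frac{\|y^k\|}k\Big).\tag{A.3}
$$

**Step 4 (deriving the rates).** Continuity of the Hessians and (A.2) give $e^k=o(\|y^k\|+1/k)$. Corollary 2.4, applied to (A.3) with $a=p+1$, $t=1$ and $v=0$, proves (i).

Under Assumption 2.2, equation (A.2) and $y^k\to0$ give
$$
\|e^k\|\le\frac12\sum_i\rho_i\|y_i^k\|^2
\le\frac{(p+1)^2}{2k^2}\Big(\sum_i\rho_i\|w_i\|^2+o(1)\Big)+o(\|y^k\|).
$$
Split $e^k$ into two vectors whose norms are bounded by the two terms on the right. The second vector is absorbed by the last term of (A.3). Corollary 2.4 with $a=p+1$ and $t=2$, together with $\|H_*^{-1}\|\le1/c$, gives the first inequality in (ii). The second follows from $\|w_i\|\le\sigma/c$. The objective bound follows from $\Delta_k\le L\,\mathrm{dist}_k^2/2$.

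Finally, (i) and (A.2) imply $ky_i^k\to-(p+1)w_i$. If the components are of class $C^3$ near $x^*$, then $r_i(x^*)=\frac12\nabla^3f_i(x^*)[y_i^k,y_i^k]+o(\|y_i^k\|^2)$. Therefore
$$
k^2e^k\to\frac{(p+1)^2}2\sum_i\nabla^3f_i(x^*)[w_i,w_i].
$$
The second claim of Corollary 2.4 proves (iii). ∎

## Appendix B. An example with $\mathrm{dist}_k\ge\Omega(1/k^2)$ for all short steps

We prove Theorem 4.10. Let
$$
f_1(x)=\tfrac12x^2-2x,\qquad f_2(x)=\tfrac12x^2+3x+\tfrac16|x|^3,\qquad f_3(x)=x^2-x.
$$
Their sum is $2x^2+|x|^3/6$, so $x^*=0$. As in the example of [9, Appendix B], the leading error cancels: $\sum_iP_iw_i=0$. The cubic coefficient is chosen to make the next error positive for every $R$.

Consider a cycle starting from $y\in[0,1]$. Put $N=H_1=S+1$, $b=1/N$ and $\gamma=R/N$, and assume $\gamma\le1/2$. The inner iterates are
$$
u=x_2=y+\gamma(2-y),\qquad
x_3=u-\gamma\frac{3+u+u^2/2}{1+b(1+u)},\qquad
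x_4=x_3-\gamma\frac{2x_3-1}{1+b(3+u)}.
$$
Thus $x_4=y+\gamma\Psi(y,\gamma,b)$, where $\Psi$ is smooth on the compact set $[0,1]\times[0,\frac12]\times[0,1]$. Let $C$ bound both $|\Psi|$ and $|\partial_y\Psi|$ on this set.

We first take $y=0$. Then $u=2\gamma$, $uN=2R$, $H_2=N+1+u$ and $H_3=N+3+u$. Direct expansion gives
$$
\begin{aligned}
H_2H_3\,x_4&=(H_3-2R)\big(uH_2-R(3+u+u^2/2)\big)+RH_2\\
&=u(R^2-3R+3)+u^2\big(R^2-\tfrac92R+4\big)+u^3\big(1-\tfrac R2\big).
\end{aligned}
$$
For every real $R$, we have $R^2-3R+3\ge(1+R^2)/6$. The other two coefficients are bounded in absolute value by $7(1+R^2)$. If $\gamma$ is below a small absolute constant, the right side is therefore at least $uR^2/8$. Since $H_2H_3\le15N^2$, we obtain $\gamma\Psi(0,\gamma,b)\ge\gamma^3/60$. For general $y\in[0,1]$, it follows that
$$
x_4\ge(1-C\gamma)y+\frac{\gamma^3}{60}.\tag{B.1}
$$

We next check that $x_4\le1$. For $b\in[0,1]$,
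$$
\Psi(1,0,b)=1-\frac{9/2}{1+2b}-\frac1{1+4b}\le-\frac7{10}.
$$
By compactness, there is $\eta>0$ such that $\Psi<0$ whenever $y\ge1-\eta$ and $\gamma\le\eta$. If instead $y<1-\eta$, then $x_4\le1$ whenever $C\gamma\le\eta$.

Choose $\delta$ small enough for all these requirements and for $C\delta\le1/2$. By induction, the outer iterates remain in $(0,1]$ and satisfy $x_1^{k+1}\ge x_1^k/2$. Minimizing the right side of (B.1) over $\gamma\ge0$ also gives
$$
x_1^{k+1}\ge x_1^k-A(x_1^k)^{3/2}
$$
for an absolute constant $A$. Lemma 4.8 now yields $\mathrm{dist}_k\ge\Omega(1/k^2)$. ∎
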